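# The Cost of Path Regret: An Approximation Scheme and Lower Bounds for Globally Coupled Monotone Alignment

Claude

*Autonomous unpublished manuscript*

**Scope and results.** RELAY [1] aligns $T$ neural windows with $L$ reasoning steps by minimizing a quadratic score over $\binom{T-1}{L-1}$ monotone paths. Its regret guarantee concerns the exact minimizer. This paper bounds the cost of coming within $1/m$ of the minimum. The governing quantity is

$$\Lambda=\log_2\binom{L+m}{L},$$

which involves neither $T$ nor any feature dimension.

- **Upper bound.** Error $1/m$ is attainable deterministically in time $2^{O(\Lambda)}$ times a polynomial in the input length. It is also attained by a linear relaxation of size $2^{O(\Lambda)}T^{O(1)}$.
- **A matching, unconditional bound for linear relaxations.** Size $2^{\Omega(\Lambda)}$ is necessary whenever $L$ and $m$ exceed a constant and the larger is at least a fixed power of the smaller.
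- **Conditional bounds for general algorithms.** Under the Satisfiability Hypothesis, the exponent cannot be lowered to $\Lambda^{1-\epsilon}$. Unless FPT = W[1], the superpolynomial factor cannot depend on $L$ alone or on $m$ alone.

These results extend to Gromov dynamic time warping with square loss on negative-type metrics. We also show that exact selection in RELAY is NP-hard for scalar trajectories.

**Reading map.** Section A fixes the problem. Section B proves the upper bounds. Section C constructs the hard instances, and Sections D–E derive the lower bounds from them. Section F treats Gromov dynamic time warping and lists the remaining gaps.

**Contents**

- A. Setup and the Quantities Being Bounded
- B. Sampled Pins and the Upper Bounds
- C. Two Encodings of a Conflict System
- D. An Unconditional Bound for Linear Relaxations
- E. Lower Bounds for General Algorithms
- F. Gromov Dynamic Time Warping and Remaining Gaps

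## A. Setup and the Quantities Being Bounded

### A.1. The selection problem

An instance $I$ consists of projected student states $U_1,\dots,U_L$ and $S\ge2$ projected donor matrices $X_s$, with time blocks $X_{s,1},\dots,X_{s,T}$. Each $U_l$ and $X_{s,t}$ has $n$ rows. By the row bounds of [1], each has squared Frobenius norm at most $n$.

A path is a map $\pi:[T]\to[L]$ with $\pi(1)=1$, $\pi(T)=L$ and increments in $\{0,1\}$. Its kernel $G_\pi$ has blocks $U_{\pi(t)}U_{\pi(u)}^\top$. With $N=nT$ and $\langle A,A'\rangle_N=\operatorname{tr}(A^\top A')/N^2$, the score in [1, Eq. (S30)] is

$$\hat J(\pi)=\|G_\pi\|_N^2-2\langle G_\pi,B\rangle_N,\qquad B=\frac1{S(S-1)}\sum_{s\ne s'}X_sX_{s'}^\top. \tag{1}$$

A path is *$1/m$-optimal* if its score is within $1/m$ of the minimum. In running-time statements the input is rational.

**Table 1. Notation.**

| Symbol | Meaning |
|---|---|
| $K,\ a_\pi$ | Population kernel $\mathbb EB$ and discrepancy $\Vert G_\pi-K\Vert_N^2$ |
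| $m_-,\ m_+$ | $\min(L,m)$ and $\max(L,m)$ |
| $\Lambda$ | $\log_2\binom{L+m}{L}=\Theta(m_-\log(2m_+/m_-))$ |
| $\vert I\vert$ | Bit length of the input |

### A.2. Noise-free instances

All lower bounds use the following special case. Take vectors $f_1,\dots,f_L$ and $z_1,\dots,z_T$ of norm at most one. Set $n=2$, give $U_l$ the rows $f_l,-f_l$, and give every $X_{s,t}$ the rows $z_t,-z_t$. These matrices are already centered, and they satisfy both assumptions of [1]. Here $B=K$, so $\hat J(\pi)$ differs by a constant from

$$a_\pi=\frac1{T^2}\sum_{t,u}\big(\langle f_{\pi(t)},f_{\pi(u)}\rangle-\langle z_t,z_u\rangle\big)^2. \tag{2}$$

Eq. (2) also defines $a_\pi$ for maps that are not paths.

### A.3. Linear relaxations

We use the model of [2, 3]. A *relaxation* for $(T,L)$ is a polyhedron $\mathcal R$ together with a point $\xi_\pi\in\mathcal R$ for each path. These depend only on $T$ and $L$. Each instance must have an affine objective whose value at $\xi_\pi$ is $\hat J(\pi)$.

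The *size* is the number of inequalities defining $\mathcal R$; equations are not counted. The *error* is the supremum, over instances, of $\min_\pi\hat J(\pi)$ minus the minimum of the objective over $\mathcal R$.

For example, consider a shortest-path recurrence on a fixed acyclic graph in which each $\pi$ has a fixed representative of length $\hat J(\pi)$. Its flow polytope is a relaxation whose size is the number of arcs. Size bounds therefore cover time-warping recurrences with arbitrarily enlarged state spaces.

### A.4. What was known

The source gives exhaustive search and an exact branch-and-bound procedure, with no better worst-case bound [1, Sec. E]. The closest earlier problem is the Gromov dynamic time warping of Cohen et al. [4], who propose a Frank–Wolfe heuristic and leave its guarantees open.

Without the order constraint, the Gromov–Wasserstein distance is NP-hard [5]; see also [6]. Hilbert-space lifts give locally convergent solvers for its entropic version [7]. Quadratic shortest paths have been studied for cost matrices of fixed rank [8], whereas the rank here is unbounded. We know of no earlier dimension-free approximation scheme, or accuracy-dependent lower bound, for Eq. (1) or for the problem of [4].

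## B. Sampled Pins and the Upper Bounds

### B.1. A difference of two squared norms

A *layered problem* has layers $1,\dots,T$. The vertices of a layer carry distinct labels in $[L]$. Edges join consecutive layers and never lower the label. A path follows edges and takes one vertex $\pi_t$ from each layer.

Each vertex has features $\phi(v),\psi(v)$ of squared norm at most $\beta$, supplied through their two rational Gram matrices. The objective is

$$Q(\pi)=\|x(\pi)\|^2-\|y(\pi)\|^2,\qquad x(\pi)=\frac1T\sum_t\phi(\pi_t),\quad y(\pi)=\frac1T\sum_t\psi(\pi_t),$$

and $Q^*$ denotes its minimum.

**Lemma 1 (Signed features).** *Minimizing Eq. (1) is a layered problem with $\beta=4$.*

*Proof.* With $\bar X=S^{-1}\sum_sX_s$, we have $B=\frac S{S-1}\bar X\bar X^\top-\frac1{S(S-1)}\sum_sX_sX_s^\top$. Give the vertex $(t,l)$ the features

$$\phi=\frac1n\Big(U_l^\top U_l,\ \sqrt{\tfrac2{S(S-1)}}\,(U_l^\top X_{s,t})_{s\le S}\Big),\qquad \psi=\frac1n\sqrt{\tfrac{2S}{S-1}}\,U_l^\top\bar X_t.$$

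The identity $\langle AA'^\top,CC'^\top\rangle_F=\langle A^\top C,A'^\top C'\rangle_F$ gives $Q=\hat J$. Also $\|\phi\|^2\le1+2/(S-1)\le 3$ and $\|\psi\|^2\le2S/(S-1)\le4$. ∎

The algorithm guesses the labels at a few sampled layers, which we call *pins*. Guessing a sample is the method of [9], and its use in Hilbert space is Maurey's argument, applied to optimization in [10]. That handles the concave term. The same pins also cut the path into short pieces that can be changed independently, so the convex term benefits from a Shapley–Folkman effect [11].

### B.2. A small family of samples

Fix an integer $1\le r\le T$ and a prime $h\in[T/r,2T/r]$. Divide the layers into at most $r$ consecutive strata of length $h$. Complete the last stratum with fictitious layers whose features are zero.

A sample $\Sigma$ takes one layer from each stratum. Put $y_\Sigma(\pi)=\frac hT\sum_{t\in\Sigma}\psi(\pi_t)$, and define $x_\Sigma$ likewise.

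**Lemma 2 (Sampling error).** *There is an explicit family $\mathcal F$ of at most $4T^2$ samples such that, for uniform $\Sigma\in\mathcal F$ and every path, $\mathbb Ey_\Sigma=y$ and*

$$\mathbb E\|y_\Sigma-y\|^2=V_\psi(\pi):=\frac1{2T^2}\sum_{t,u\text{ in one stratum}}\|\psi(\pi_t)-\psi(\pi_u)\|^2\le\frac{8\beta}r. \tag{3}$$

*The same holds for $x$ and $\phi$.*

*Proof.* Index the strata by distinct vectors $j\in\mathbb F_h^d$, where $r\le h^d\le hr$. For each $(b_0,b)\in\mathbb F_h^{d+1}$, take position $b_0+\langle b,j\rangle$ in stratum $j$. This gives at most $h^2r\le4T^2$ samples. The positions are uniform and pairwise independent, so their variances add, which gives the identity. The sum has at most $rh^2\le4T^2/r$ terms, each at most $4\beta$. ∎

### B.3. Optimizing between the pins

A *class* is a nonempty set consisting of all paths with prescribed labels on some $\Sigma\in\mathcal F$. On a class, $y_\Sigma$ has a constant value $\hat y$. Define

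$$\Phi(\pi)=Q(\pi)+\|y(\pi)-\hat y\|^2=\|x(\pi)\|^2-2\langle\hat y,y(\pi)\rangle+\|\hat y\|^2.$$

For a reference path $\bar\pi$ in the class, let $\ell(\pi)=2\langle x(\bar\pi),x(\pi)\rangle-2\langle\hat y,y(\pi)\rangle$. Then

$$\Phi(\pi)-\Phi(\bar\pi)=\ell(\pi)-\ell(\bar\pi)+\|x(\pi)-x(\bar\pi)\|^2. \tag{4}$$

Since $\ell$ is a sum of vertex costs, ordinary dynamic programming finds its minimum $\ell^*$ over the class.

**Lemma 3 (A nearly stationary path).** *In each class, a path $\bar\pi$ with $\ell(\bar\pi)\le\ell^*+18\beta/r$ can be found in polynomial time.*

*Proof.* Start from any $\bar\pi$ in the class, and let $\pi'$ minimize its $\ell$. The unpinned layers form at most $r+1$ intervals, of lengths $n_j<2h$. Replacing $\bar\pi$ by $\pi'$ on interval $j$ alone gives a path $\pi^j$ in the class, with $\|x(\pi^j)-x(\bar\pi)\|^2\le4\beta n_j^2/T^2$. Since $\sum_jn_j^2\le2hT\le4T^2/r$, Eq. (4) gives

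$$\sum_j\big[\Phi(\pi^j)-\Phi(\bar\pi)\big]\le\ell^*-\ell(\bar\pi)+16\beta/r.$$

If the desired inequality fails, some $\pi^j$ lowers $\Phi$ by more than $2\beta/(r(r+1))$. Move to that path and repeat.

Because $\|\hat y\|\le2\sqrt\beta$, the quantity $\Phi-\|\hat y\|^2$ lies in $[-4\beta,5\beta]$. Hence there are at most $5r(r+1)$ moves. Every computation uses only the two Gram matrices. ∎

### B.4. The algorithm and the relaxation

**Theorem 4 (Approximation scheme).** *For a layered problem and an integer $r\ge1$, a path with $Q\le Q^*+26\beta/r$ can be found deterministically in time $\binom{L+r}L$ times a polynomial in the input length. In particular, a $1/m$-optimal path for Eq. (1) can be found in time $2^{O(\Lambda)}|I|^{O(1)}$.*

*Proof.* There are at most $\binom{L+r}L$ nondecreasing label sequences of any given length at most $r$. If $r>T$, enumerate all paths. Otherwise apply Lemma 3 to every class and return the best result.

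Let $\pi^*$ be optimal. By Lemma 2, it belongs to a class with $\|y(\pi^*)-\hat y\|^2\le8\beta/r$. In that class, Eq. (4) gives

$$Q(\bar\pi)\le\Phi(\bar\pi)\le\Phi(\pi^*)+18\beta/r\le Q^*+26\beta/r.$$

For Eq. (1), take $r=104m$. For any integer $C\ge1$, Bernoulli's inequality gives

$$\binom{L+Cm}L=\prod_{i\le L}\Big(1+\frac{Cm}i\Big)\le\binom{L+m}L^C, \tag{5}$$

which proves the stated running time. ∎

**Theorem 5 (A relaxation of the same order).** *Every layered graph has a relaxation of size at most $16T^6\binom{L+2r+2}L$ whose error is at most $34\beta/r$ for all features of squared norm at most $\beta$. In particular, Eq. (1) has a relaxation with error at most $1/m$ and size $2^{O(\Lambda)}T^6$.*

*Proof.* If $r>T$, use the simplex on all paths. Otherwise call a set of layers *small* if it equals $\Sigma\cup\Sigma'\cup\{t,u\}$ with $\Sigma,\Sigma'\in\mathcal F$. Let $\xi_\pi$ have one indicator coordinate for each small set and each labeling of it realized by a path. Let $\mathcal R$ be the nonnegative part of the affine hull of these points. Its size is as stated, and $Q$ is linear in $\xi_\pi$.

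Given $\pi$ and $\Sigma$, let $\Phi,\bar\pi,\ell,\ell^*$ be those of the class containing $\pi$. Lemma 2 gives

$$\|x(\pi)-x(\bar\pi)\|^2=\mathbb E_{\Sigma'}\|x_{\Sigma'}(\pi)-x(\bar\pi)\|^2-V_\phi(\pi).$$

Averaging Eq. (4) over $\Sigma$ therefore yields

$$\begin{aligned}Q(\pi)-Q^*+\frac{34\beta}r={}&\mathbb E_\Sigma\Big[\Phi(\bar\pi)-Q^*+\ell^*-\ell(\bar\pi)+\frac{18\beta}r\Big]+\mathbb E_\Sigma\big[\ell(\pi)-\ell^*\big]\\&+\mathbb E_{\Sigma,\Sigma'}\|x_{\Sigma'}(\pi)-x(\bar\pi)\|^2+\Big[\frac{16\beta}r-V_\phi(\pi)-V_\psi(\pi)\Big].\end{aligned}$$

Each of the four terms is a sum of nonnegative functions of the labels on small sets. This follows from Lemma 3 for the first term, is immediate for the third, and follows from the termwise bound in Eq. (3) for the fourth.

For the second term, write $\ell(v)$ for the cost of vertex $v$. Let $F(v)$ be the least cost of a partial path that respects the pins and ends at $v$. Then

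$$\ell(\pi)-\ell^*=\sum_{t\ge2}\big[F(\pi_{t-1})+\ell(\pi_t)-F(\pi_t)\big]+\big[F(\pi_T)-\ell^*\big],$$

and every bracket is nonnegative.

Thus $Q(\pi)-Q^*+34\beta/r$ is a nonnegative combination of the coordinates of $\xi_\pi$. This affine identity extends to $\mathcal R$, which bounds the error. For Eq. (1), take $r=136m$ and use Eq. (5). ∎

**Corollary 6 (Regret without exhaustive search).** *Under the assumptions of [1], the path $\tilde\pi$ of Theorem 4 with $m=\lceil\sqrt S\rceil$ satisfies $\mathbb E[a_{\tilde\pi}-\min_\pi a_\pi]\le7/\sqrt S$.*

*Proof.* As in [1, Thm. S12], every $\hat J(\pi)$ is within $2\|B-K\|_N$ of $a_\pi-\|K\|_N^2$. The regret is therefore at most $1/m+4\|B-K\|_N$. Theorem S3 and Lemma S1 of [1] give $\mathbb E\|B-K\|_N^2\le2/S$, and $1+4\sqrt2<7$. ∎

## C. Two Encodings of a Conflict System

### C.1. Conflicts as squared norms

A *conflict system* is a loopless multigraph on $k$ nodes with maximum degree at most $W$. Each node has $R$ options, and an option writes a symbol on each incident edge. A selection $o\in[R]^k$ has a conflict on every edge whose two symbols differ. Let $\kappa(o)$ be the number of conflicts divided by $kW$, and let $\kappa^*=\min_o\kappa(o)$.

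Option $j$ of node $i$ defines a unit vector $w_{i,j}$. It has entry $W^{-1/2}$ at each (edge, symbol) pair that the option writes. It is padded to $W$ such entries using coordinates private to node $i$. All entries are nonnegative, and each coordinate is used by at most two nodes. If there are $E$ edges, then

$$\Big\|\sum_iw_{i,o_i}\Big\|^2=k+\frac{2E}W-2k\,\kappa(o). \tag{6}$$

Write $\Omega\le2k$ for the maximum of Eq. (6).

An *encoding with scale $\tau$ and slack $\delta$* consists of a noise-free instance, a number $a_0$, and paths $\pi_o$ with two properties.

- **(E1)** Every nondecreasing map $\pi$ from windows to steps has $a_\pi\ge a_0+\tau(\kappa^*-\delta)$.
- **(E2)** We have $a_{\pi_o}=a_0+\tau\big(\kappa(o)+\sum_{i,j}\varepsilon_{ij}\big)$, where $\sum_{i,j}\max_o|\varepsilon_{ij}|\le3\delta$.

In both constructions below, once $k,R,\delta$ are fixed, the path $\pi_o$ depends only on $o$. Moreover, $\varepsilon_{ij}$ depends only on the vectors selected at nodes $i,j$ and on the multisets of vectors available there.

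### C.2. Options as student steps

**Lemma 7 (Many steps, coarse accuracy).** *If $1/\delta\ge2$ is an integer, there is an encoding with $kR$ steps, $kR/\delta^2$ windows, slack $\delta$ and scale $4\delta/(25k)$.*

*Proof.* Use $k$ blocks of $H=R/\delta^2$ windows, and order the steps $(i,j)\in[k]\times[R]$ lexicographically. With $e_\bullet$ denoting standard basis vectors, set

$$z_t=\frac{(2e_i,\,1)}{\sqrt5}\quad\text{for $t$ in block $i$},\qquad f_{i,j}=\frac{(2e_i,\ \sqrt\delta\,w_{i,j},\ \sqrt{1-\delta}\,e_{i,j})}{\sqrt5}.$$

For a map $\pi$ and windows $t,u$, put

$$s=\langle w_{\pi(t)},w_{\pi(u)}\rangle,\qquad \iota=1\{\pi(t)=\pi(u)\},\qquad \rho=1-\delta s-(1-\delta)\iota\in[0,1].$$

Let $\chi=1\{t,u\text{ share a block}\}-1\{\pi(t),\pi(u)\text{ share a node}\}$. Then

$$25k^2a_\pi=H^{-2}\sum_{t,u}(4\chi+\rho)^2,\qquad \rho^2=1-2\delta s+\delta^2s^2-(1-\delta)^2\iota. \tag{7}$$

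*Property (E1).* Suppose $\theta_iH$ windows are mapped to node $i$, and set $V=\sum_i(\theta_i-1)^2=\sum_i\theta_i^2-k$. Then $-H^{-2}\sum\chi=V$ and $H^{-2}\sum\iota\le k+V$. Since $\chi\in\{0,\pm1\}$, we also have $(4\chi+\rho)^2\ge\rho^2-8\chi$. With $\omega=H^{-1}\sum_tw_{\pi(t)}$, this gives

$$25k^2a_\pi\ge k^2-(1-\delta)^2k+7V-2\delta\|\omega\|^2.$$

Write $\omega=\sum_i\theta_i\bar w_i$, where $\bar w_i$ lies in the convex hull of the vectors of node $i$. Convexity gives $\|\sum_i\bar w_i\|^2\le\Omega$. Each coordinate is used by at most two nodes, so $\|\sum_i(\theta_i-1)\bar w_i\|^2\le2V$. Hence

$$2\delta\|\omega\|^2\le2\delta\big[(1+\delta)\Omega+2(1+1/\delta)V\big]\le2\delta\Omega+4\delta^2k+6V.$$

By Eq. (6), this proves (E1) with $25k^2a_0=k^2-(1-\delta)^2k-2\delta(k+2E/W)$.

*Property (E2).* During block $i$, let $\pi_o$ visit all steps of node $i$ in order and spend its $H-R$ spare windows at $(i,o_i)$. Then $\chi=0$ throughout.

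Let $b_{ii}=1$. For $i\ne j$, let $b_{ij}$ be the number of edges joining $i$ and $j$, divided by $W$. Then $\sum_{i,j} b_{ij}\le2k$, and $s\le b_{ij}$ on the block pair $(i,j)$.

On that block pair, all but a fraction $2\delta^2$ of the window pairs carry the selected steps. The average of $\rho^2$ therefore differs from $1-2\delta\langle w_{i,o_i},w_{j,o_j}\rangle-(1-\delta)^21\{i=j\}$ by at most

$$4\delta^3b_{ij}+\delta^2b_{ij}+2\delta^21\{i=j\}\le5\delta^2b_{ij}.$$

Let $\varepsilon_{ij}$ be this difference divided by $4\delta k$. Summing over $i,j$ and using Eq. (6) proves (E2). ∎

### C.3. Options as transition times

**Lemma 8 (Few steps, fine accuracy).** *There is an encoding with $k+1$ steps, $T=2kR+4(k+1)$ windows, slack $0$ and scale $4k/T^2$. Its student states are the scalars $1,-1,1,\dots$*

*Proof.* Let $e_0$ be a unit vector in a new coordinate. Form the sequence $\tilde z=(P_0,B_1,P_1,\dots,B_k,P_k)$. The spacer $P_i$ consists of four copies of $(-1)^ie_0$, and

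$$B_i=(-1)^{i-1}(w_{i,1},-w_{i,1},\dots,w_{i,R},-w_{i,R}).$$

Set $z_t=\frac12(\tilde z_t,\sqrt3\,e_t)$, using a private coordinate for each window. With $\sigma_t=f_{\pi(t)}\in\{\pm1\}$, Eq. (2) becomes

$$a_\pi=\text{const}-\frac1{2T^2}\Big\|\sum_t\sigma_t\tilde z_t\Big\|^2.$$

Let $\pi_o$ make its $i$th transition between the two members of pair $o_i$ in $B_i$. Then $\sum_t\sigma_t\tilde z_t=4(k+1)e_0+2\sum_iw_{i,o_i}$. Eq. (6) gives (E2) with $\varepsilon_{ij}=0$.

For (E1), we show that every sign sequence with at most $k$ changes satisfies

$$\Big\|\sum_t\sigma_t\tilde z_t\Big\|^2\le16(k+1)^2+4\Omega. \tag{8}$$

After a global sign flip, the $e_0$ coordinate $v_0$ of the sum is nonnegative. Call $P_i$ *lost* if none of its four signs equals $(-1)^i$, and let $b$ be the number of lost spacers. Then $0\le v_0\le4(k+1)-8b$. Thus $b\le(k+1)/2$ and

$$v_0^2\le16(k+1)^2-32b(k+1).$$

The remaining coordinates receive contributions only from pairs split by a sign change. Each such contribution has norm two. In every spacer $P_i$ that is not lost, mark a window of sign $(-1)^i$.

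For at least $k-2b$ indices $i$, both $P_{i-1}$ and $P_i$ are marked. The first sign change between these two marks contributes either zero or $2w_{i,j}$ for some $j$. By nonnegativity, these contributions have a sum of norm at most $2\sqrt\Omega$. There are at most $2b$ other sign changes. Since $\sqrt\Omega\le k$, the remaining coordinates have squared norm at most

$$(2\sqrt\Omega+4b)^2\le4\Omega+24b(k+1).$$

Adding the two bounds proves Eq. (8). ∎

### C.4. Fitting a prescribed budget

**Corollary 9 (Choice of encoding).** *For each $\gamma\in(0,1)$ there is a constant $C_1\ge1$ with the following property. If*

$$C_1k\le m_-\quad\text{and}\quad C_1kR^2\le m_+, \tag{9}$$

*then one of the two encodings has at most $L$ steps, at most $L+m$ windows, slack $\delta\le\gamma/12$, and $1/m\le\tau\gamma/4$.*

*Proof.* Put $\delta=1/\lceil12/\gamma\rceil$ and $C_1=100/\delta^2$. If $L\ge m$, use Lemma 7. Otherwise use Lemma 8, for which $T\le10kR$. Substitution verifies the claims. ∎

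## D. An Unconditional Bound for Linear Relaxations

### D.1. A locally satisfiable parity system

We use the following theorem of Grigoriev [12] and Schoenebeck [13].

**Theorem 10 (Random parity systems; cited).** *There is $\eta_0>0$ such that the following holds with probability $1-o(1)$ for $20\nu$ independent, uniformly random three-variable parity equations on $\zeta\in\{\pm1\}^\nu$. Some linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $\eta_0\nu$ satisfies $\tilde{\mathbb E}1=1$, is nonnegative on nonnegative functions of at most $\eta_0\nu$ variables, and vanishes on the violation indicator of every equation.*

By Hoeffding's inequality and a union bound, with probability $1-o(1)$ every assignment violates at least a third of the equations. A given equation shares a variable with at most $180$ others in expectation. Take $W=18000$. Two applications of Markov's inequality show that, with probability at least $1/2$, at most $0.4\nu$ equations contain a variable occurring more than $W$ times. Delete those equations.

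For every large $\nu$, this leaves a system that admits $\tilde{\mathbb E}$, has at most $W$ occurrences per variable, and has at least $5\nu$ violated equations under every assignment.

Put $D=\lfloor\eta_0\nu/2\rfloor$ and $\zeta^A=\prod_{i\in A}\zeta_i$, and define

$$\mu(\zeta)=\sum_{|A|\le2D}\tilde{\mathbb E}[\zeta^A]\,\zeta^A.$$

Under the uniform distribution, $\mathbb E[\mu F]=\tilde{\mathbb E}F$ whenever $\deg F\le2D$. Since $1\pm\zeta^A\ge0$, the coefficients of $\mu$ lie in $[-1,1]$. Thus $|\mu|\le\Gamma:=(\nu+1)^{2D}$.

### D.2. Rectangles have almost nonnegative weight

Let $q\ge2$ be a power of two, and let $H$ be a Hadamard matrix of order $q/2$. The matrix $g=\begin{pmatrix}H&-H\\-H&H\end{pmatrix}$ has balanced rows and operator norm $\sqrt{2q}$. For $\alpha,\alpha'\in[q]^\nu$, define $\zeta(\alpha,\alpha')$ by $\zeta_i=g(\alpha_i,\alpha'_i)$.

The next lemma is a form of the lifting argument of Kothari, Meka and Raghavendra [14], which builds on [15]. We include a short inductive proof.

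**Lemma 11 (Rectangle inequality).** *Let $\lambda=3q^{-1/6}$, and suppose $\nu\lambda\le1$. For all $X,Y\subseteq[q]^\nu$,*

$$\mathcal L(X,Y):=\sum_{\alpha\in X,\ \alpha'\in Y}\mu(\zeta(\alpha,\alpha'))\ge-\Gamma\lambda^Dq^{2\nu}.$$

*Proof.* We prove a stronger claim. If $X$ and $Y$ are each constant on a coordinate set $J$, then

$$\mathcal L(X,Y)\ge-C_J\sqrt{|X||Y|},\qquad C_J=\Gamma\lambda^{D-|J|}q^{\nu-|J|}. \tag{10}$$

The lemma follows from $J=\emptyset$. Induct first on $\nu-|J|$ and then on $|X|+|Y|$. Empty sets are trivial. Since $|X||Y|\le q^{\nu-|J|}\sqrt{|X||Y|}$, the bound $|\mu|\le\Gamma$ settles the case $|J|\ge D$. Assume $|J|<D$.

Call a set *spread* if, for every nonempty $A$ disjoint from $J$, each pattern on $A$ occurs in at most a fraction $q^{-2|A|/3}$ of its elements.

*Both sets are spread.* Their marginal distributions on $A$ have Euclidean norm at most $q^{-|A|/3}$. The average of $\zeta^A$ over $X\times Y$ therefore has magnitude at most

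$$(2q)^{|A|/2}q^{-2|A|/3}\le(\lambda/2)^{|A|}.$$

On this rectangle $\zeta_J$ has a fixed value $v$. Expand the restriction of $\mu$ to $\zeta_J=v$ as $\sum_A\mu_A\zeta^A$. Always $|\mu_A|\le2^{|J|}$. For $|A|\le D$, applying $\tilde{\mathbb E}$ to $1\{\zeta_J=v\}(1\pm\zeta^A)$ gives $|\mu_A|\le\mu_\emptyset$. The average of $\mu$ over the rectangle is thus at least

$$\mu_\emptyset\Big[1-\sum_{j\ge1}(\nu\lambda/2)^j\Big]-2^D\sum_{j>D}(\nu\lambda/2)^j\ge-(\nu\lambda)^D.$$

Since $\nu^D\le\Gamma$ and $\lambda\le1$, Eq. (10) follows.

*One set, say $X$, is not spread.* Some $X_1\subseteq X$ is constant on $j\ge1$ further coordinates and has $|X_1|>q^{-2j/3}|X|$. Split $Y$ into at most $q^j$ parts according to those coordinates. Induction and Cauchy–Schwarz give

$$\mathcal L(X_1,Y)\ge-C_J\,\lambda^{-j}q^{-j/2}\sqrt{|X_1||Y|}\ge-C_J\frac{|X_1|}{2\sqrt{|X|}}\sqrt{|Y|},$$

because $\lambda^{-j}q^{-j/2}=3^{-j}q^{-j/3}\le\frac12\sqrt{|X_1|/|X|}$. Add the inductive bound for $(X\setminus X_1,Y)$ and use

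$$\sqrt{|X|-|X_1|}+\frac{|X_1|}{2\sqrt{|X|}}\le\sqrt{|X|}.\qquad∎$$

### D.3. The size of any relaxation

**Theorem 12 (Unconditional lower bound).** *There are constants $C,c>0$ such that the following holds. Suppose $m_*:=\min(m_-,m_+^{1/288})\ge C$. Then, for some $L'\le L$ and $T\le L+m$, every relaxation for $(T,L')$ with error at most $1/m$ has size at least $m_+^{\,cm_*}$. In particular, if $m_+\ge m_-^{288}$, its size is at least $2^{c\Lambda/2}$.*

*Proof.* Let $\gamma=5/(21W)$, and take $C_1$ from Corollary 9. Set $\nu=\lfloor m_*/(21C_1)\rfloor$, and let $q$ be the largest power of two not exceeding $m_+^{1/12}$. Fix the parity system of Section D.1.

*The instances.* Each $\alpha\in[q]^\nu$ defines a conflict system. Its $k\le21\nu$ nodes are the variables and the equations, and its edges are the occurrences.

- Variable $i$ has options $b\in[q]$, each repeated $q^2$ times. Option $b$ writes $g(\alpha_i,b)$ on every incident edge.
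- An equation on variables $i_1,i_2,i_3$ has options $(b_1,b_2,b_3)\in[q]^3$. It writes the three values $g(\alpha_{i_j},b_j)$, flipping the first if they violate the equation.

Equation nodes always write satisfying values. Every equation violated by the variable nodes therefore causes a conflict, so $\kappa^*\ge\gamma$. Since $R=q^3$, condition (9) holds, and we encode each system by Corollary 9.

Each $\alpha'\in[q]^\nu$ defines a selection in which every node chooses the entries of $\alpha'$ indexed by its variables. The associated path $\pi_{\alpha'}$ does not depend on $\alpha$. This selection has exactly one conflict for each equation violated by $\zeta=\zeta(\alpha,\alpha')$.

Because the rows of $g$ are balanced, the multiset of vectors at each node does not depend on $\alpha$. Hence each $\varepsilon_{ij}$ is a fixed function of at most six coordinates of $\zeta$. By (E2),

$$\frac{a_{\pi_{\alpha'}}-a_0}\tau-\frac\gamma2=F(\zeta):=\frac{\operatorname{viol}(\zeta)}{kW}+\sum_{i,j}\varepsilon_{ij}(\zeta)-\frac\gamma2,$$

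where $\operatorname{viol}$ counts violated equations. We have $F\le1$ and $\tilde{\mathbb E}F\le3\delta-\gamma/2\le-\gamma/4$.

*The factorization.* Consider a relaxation of size $s$ and error at most $1/m$. Shift each objective by a constant so that it represents $a_\pi$. By (E1), its minimum over $\mathcal R$ is at least

$$a_0+\tau(\gamma-\delta)-1/m\ge a_0+\tau\gamma/2.$$

By Farkas' lemma, the excess of the objective over this threshold is, on $\mathcal R$, a nonnegative combination of the $s$ slacks and the constant $1$. Evaluating at the points of the paths $\pi_{\alpha'}$ gives

$$F(\zeta(\alpha,\alpha'))=\sum_{j=0}^su_j(\alpha)v_j(\alpha'),\qquad u_j,v_j\ge0.$$

Since $F\le1$, rescaling puts all $u_j,v_j$ in $[0,1]$. Each product is then an average of rectangle indicators. For uniform $\alpha,\alpha'$, the vector $\zeta$ is uniform. Multiplying by $\mu$, averaging, and applying Lemma 11 gives

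$$-\gamma/4\ge\tilde{\mathbb E}F\ge-(s+1)\big((\nu+1)^2\lambda\big)^D.$$

Our parameters satisfy $(\nu+1)^2\lambda\le m_*^2m_+^{-1/72}\le m_+^{-1/144}$, which also verifies the hypothesis of Lemma 11. Thus $s+1\ge\frac\gamma4m_+^{D/144}$, and $D$ is at least a constant multiple of $m_*$. The last assertion follows from $2^\Lambda\le(2m_+)^{m_-}\le m_+^{2m_-}$. ∎

Theorems 5 and 12 identify the worst-case relaxation size in this range as $\binom{L+m}L^{\Theta(1)}$, up to a polynomial factor in $T$. This is $L^{\Theta(m)}$ when $L$ dominates and $m^{\Theta(L)}$ when $m$ dominates.

## E. Lower Bounds for General Algorithms

### E.1. A reduction of linear size in $\Lambda$

Fix constants $\eta\in(0,1)$ and $\Delta\ge3$. In *gap-3SAT*, a 3-CNF formula has $\nu$ clauses and at most $\Delta$ occurrences per variable. The task is to distinguish satisfiable formulas from those in which every assignment violates at least $\eta\nu$ clauses.

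**Theorem 13 (Reduction for all large budgets).** *There is $C=C(\eta,\Delta)$ such that, whenever $m_-\ge C$ and $\nu\le\Lambda/C$, gap-3SAT reduces in time $(L+m)^{O(1)}$ to finding one $1/m$-optimal path. The instance is noise-free and has at most $L$ steps and $L+m$ windows.*

*Proof.* We use the standard device of grouping variables [16]. For $2\le k\le9\nu$, put $b=\lceil9\nu/k\rceil$. Distribute the at most $3\nu$ variables among $\lfloor k/2\rfloor$ nodes and the clauses among the other nodes, with at most $b$ per node. Edges are occurrences.

An option of a variable node assigns its variables. An option of a clause node picks a satisfying assignment for each of its clauses. Repeating options gives $R=8^b$, and we may take $W=\Delta b$. Satisfiable formulas have $\kappa^*=0$. Since $kb\le18\nu$, the other formulas have $\kappa^*\ge\gamma:=\eta/(18\Delta)$.

Take $C_1$ from Corollary 9, and set

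$$C_2=384C_1,\qquad C=108C_2,\qquad k=\min(\lfloor m_-/C_2\rfloor,\,9\nu).$$

If $k=9\nu$, then $R^2=64$. Otherwise $k\ge m_-/(2C_2)$, and $\Lambda\le m_-\log_2(6m_+/m_-)$ gives

$$R^2\le64\cdot2^{54\nu/k}\le384\,m_+/m_-.$$

In both cases condition (9) holds.

Round the entries of the encoding toward zero, using $O(\log(L+m))$ bits, so that every $a_\pi$ changes by at most $1/(4m)$. Evaluate the returned path using the exact Gram matrices, which are rational. For a satisfiable formula, (E2) bounds its value by

$$a_0+3\delta\tau+\frac3{2m}\le a_0+\frac58\tau\gamma.$$

Otherwise, (E1) shows that its value is at least $a_0+\frac{11}{12}\tau\gamma$. ∎

### E.2. Consequences for running time

Refutations of the Exponential Time Hypothesis were announced in 2026 [17], so we use neither it nor its gap version. The following weaker hypothesis, also discussed in [17], is not contradicted by those algorithms.

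**Assumption 1 (Satisfiability Hypothesis).** For no $\epsilon>0$ can satisfiability of CNF formulas of bit length $M$ be decided deterministically in time $O(2^{M^{1-\epsilon}})$.

**Corollary 14 (No power saving in the exponent).** *Under Assumption 1, for no $\epsilon>0$ does a deterministic algorithm find $1/m$-optimal paths, for instances with at most $L$ steps, in time $2^{O(\Lambda^{1-\epsilon})}|I|^{O(1)}$. This remains true along any sequence $(L_j,m_j)$ that is computable in time $j^{O(1)}$ and has $\Lambda=\Theta(j)$ and $m_-\ge j^{\Omega(1)}$.*

*Proof.* Dinur's PCP theorem [18], followed by degree reduction [19], maps a formula of length $M$ in polynomial time to a gap-3SAT instance with $\nu\le M(\log M)^{O(1)}$ and absolute constants $\eta,\Delta$. Choose $j=\Theta(\nu)$ with $\Lambda\ge C\nu$ and apply Theorem 13.

Since $2^\Lambda\ge((L+m)/m_-)^{m_-}$ and $m_-\le\Lambda$, we have $\log_2(L+m)\le\Lambda/m_-+\log_2\Lambda$. The reduction and the assumed algorithm therefore both run in time $2^{\nu^{1-\Omega(1)}}$, contradicting Assumption 1. ∎

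Admissible sequences include $L=m$. They also include $m_-\approx(\log m_+)^\theta$ for any fixed rational $\theta>0$, so the logarithmic factor in $\Lambda$ admits no power saving either.

**Proposition 15 (Neither parameter suffices alone).** *Unless FPT = W[1], there is no computable $F$ for which $1/m$-optimal paths can be found in time $F(m)|I|^{O(1)}$, or in time $F(L)(m|I|)^{O(1)}$.*

*Proof.* Finding a clique with one vertex in each of $j$ given parts is W[1]-hard [16]. Create a node for each part, whose options are its vertices. Create a node for each pair of parts, whose options are the graph edges between them. Join each pair node to its two part nodes, and let options write the relevant vertex names.

Then $k=j+\binom j2$ and $W=j$. A clique gives $\kappa^*=0$; otherwise $\kappa^*\ge\gamma:=1/(kW)$. The test in Theorem 13 applies with $\delta\le\gamma/12$ and $m=\lceil4/(\tau\gamma)\rceil$. With Lemma 7, $m$ depends only on $j$. With Lemma 8, $L$ depends only on $j$ and $m$ is polynomial in the graph size. ∎

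### E.3. Exact selection in dimension one

**Proposition 16 (Scalar hardness).** *Minimizing Eq. (2) exactly is NP-hard when all $f_l$ and $z_t$ are positive scalars.*

*Proof.* Partition asks whether positive integers $s_1,\dots,s_k$ admit signs with $\sum_i\sigma_is_i=0$. Scale the integers to be multiples of three exceeding $k+3$. Up to a common rescaling into $(0,1]$, take

$$\begin{aligned}f&=(k;\ s_1-1,s_1+1;\ \dots;\ s_k-1,s_k+1),\\ z&=(k+1;\ s_1-1,s_1,s_1+1;\ \dots;\ s_k-1,s_k,s_k+1).\end{aligned}$$

Write $f_\pi=(f_{\pi(t)})_t$, $x=\|f_\pi\|^2$ and $A=\|z\|^2-(k+1)$. The first window and the $k$ middle windows force $\|f_\pi-z\|^2\ge k+1$.

Equality holds exactly when each middle window receives a value $s_i+\sigma_i$ with $\sigma_i=\pm1$ and the flanking windows are matched exactly. Every sign pattern is realized by a path, and in this case $x=A+2\sum_i\sigma_is_i$.

For every path we have $0<2\langle f_\pi,z\rangle\le x+A$, so

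$$T^2\hat J(\pi)=x^2-2\langle f_\pi,z\rangle^2\ge\tfrac12(x-A)^2-A^2.$$

The value $-A^2$ is attained if and only if a partition exists. ∎

## F. Gromov Dynamic Time Warping and Remaining Gaps

### F.1. Negative-type metrics

Consider sequences of lengths $T\ge L$ in two metric spaces of diameter at most one, given by rational distance matrices $d_1,d_2$. Assume both metrics have negative type, meaning that their square roots embed isometrically in Hilbert space. Euclidean and $\ell_1$ distances are examples.

An alignment $A$ runs from $(1,1)$ to $(T,L)$ by moves $(1,0)$, $(0,1)$ and $(1,1)$. The square-loss objective of [4], divided by $T^2$, is

$$\frac1{T^2}\sum_{(t,l),(u,l')\in A}\big(d_1(t,u)-d_2(l,l')\big)^2. \tag{11}$$

**Theorem 17 (Transfer of the bounds).** *With different constants, the bounds at accuracy $1/m$ in Theorems 4, 5, 12 and 13, Corollary 14 and Proposition 15 hold for Eq. (11).*

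*Proof.* For the upper bounds, let $\rho$ denote distance to a base point. By Schoenberg's criterion [20], $h(v,v')=\rho(v)+\rho(v')-d(v,v')$ is positive semidefinite (PSD). Thus

$$d(v,v')=(1+\rho(v))(1+\rho(v'))-\big(1+\rho(v)\rho(v')+h(v,v')\big)$$

is a difference of PSD kernels with diagonals at most $4$. On cells $(t,l)$ we obtain $d_1-d_2=M-M'$, where $M,M'$ are PSD with diagonals at most $8$. Entrywise,

$$(d_1-d_2)^2=(M^2+M'^2)-2MM'.$$

By the Schur product theorem, both parts are PSD, with diagonals at most $128$.

Place cell $(t,l)$ in layer $t+l-1$ with label $2l-1$. Subdivide its diagonal move by a vertex with label $2l$ and zero features. This is a layered problem with fewer than $2T$ layers, fewer than $2L$ labels and $\beta=128$. Eq. (11) equals its objective multiplied by $(T+L-1)^2/T^2\le4$. Apply Theorems 4 and 5, and use Eq. (5) in each argument.

For the lower bounds, note that both encodings use unit vectors. Take $d=\frac14\|v-v'\|^2=\frac12(1-\langle v,v'\rangle)$, which has negative type. It is also a metric:

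- In Lemma 7, and for the student in Lemma 8, each coordinate takes at most two values. Hence $d$ is a weighted Hamming distance.
- For the teacher in Lemma 8, all nonzero distances lie in $[3/8,5/8]$.

The graph of a path $\pi$ is an alignment of cost $a_\pi/4$. Every alignment contains the graph of a nondecreasing map, and all terms of Eq. (11) are nonnegative. Hence (E1) and (E2) hold for alignments, with $a_0$ and $\tau$ divided by four. Enlarging $C_1$ by a factor of four restores Corollary 9, and the lower-bound proofs then apply unchanged. ∎

### F.2. What is not established

Theorem 12 matches Theorem 5 only when $L$ and $m$ are separated by a fixed power. The exponent $288$ is not optimized. For $L=m$, the unconditional bound is only $2^{L^{\Omega(1)}}$.

The bounds for general algorithms are conditional, and they allow savings of a factor $\Lambda^{o(1)}$ in the exponent. Except in Proposition 16, the hard instances have growing feature dimension. Finally, the results are asymptotic: for the 35 paths of RELAY's default configuration, enumeration remains the appropriate method.
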